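# RANDOMIZED LOWER BOUNDS FOR SYMMETRIC NONNEGATIVE MATRIX FACTORIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We ask how many products with the data matrix a randomized algorithm needs to descend from a given point to an $\varepsilon$-stationary point of symmetric nonnegative matrix factorization (SymNMF). Fix a rank $r\ge3$, and consider nonnegative data of spectral norm at most one and order $n\le\varepsilon^{-2}$. We prove that an algorithm computing $Q$ matrix-vector products in $R$ passes must have $RQ=\Omega(\varepsilon^{-2}/\log^2(1/\varepsilon))$. When only products are charged, a Bregman gradient method with a learned kernel attains this tradeoff up to logarithmic factors. The optimal number of products is thus $1/\varepsilon$, up to such factors. If the data may have negative entries, then $\Omega(\varepsilon^{-2})$ passes are needed in high dimension, and the NoLips algorithm is optimal.

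## 1. INTRODUCTION

Given a symmetric nonnegative matrix $M$ of order $n$ and a rank $r\le n$, Symmetric Nonnegative Matrix Factorization is the problem

$$\begin{array}{ll}\text{minimize}& f(X)\triangleq\frac12\|M-XX^T\|^2\\ \text{subject to}& X\ge0\end{array}\tag{SymNMF}$$

over $X\in\mathbb R^{n\times r}$. Dragomir et al. [2019, 2021] showed that $f$ is smooth relative to a quartic kernel, which makes the Bregman gradient method NoLips applicable. They also observed that an inertial variant is faster in practice, and asked for guarantees on accelerated methods. We study how much acceleration is possible.

**Counting products.** We normalize the data so that $\|M\|_2\le1$, and call $X\ge0$ *$\varepsilon$-stationary* if

$$\langle\nabla f(X),X'-X\rangle\ge-\varepsilon\|X'-X\|\qquad\text{for all }X'\ge0.\tag{1}$$

The zero matrix satisfies (1), so the meaningful task also asks for descent. Given $X^0\ge0$ with $\|X^0\|^2\le r$, it reads

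$$\text{find an $\varepsilon$-stationary }X\text{ such that }f(X)\le f(X^0).\tag{Stat}$$

Gradient methods use $M$ through the product $MX$. This product gives $\nabla f(X)=2(XX^T-M)X$, as well as $f(X)$ up to an additive constant. We allow any randomized algorithm that accesses $M$ only through products. In one *pass*, the algorithm chooses finitely many vectors $v$, based on earlier answers, and receives each $Mv$ exactly. We write $R$ for the number of passes and $Q$ for the total number of vectors. At fixed rank, NoLips solves (Stat) with $R,Q=O(\varepsilon^{-2})$.

The relevant earlier lower bounds are of two kinds.

*Bounds for general objectives.* The rate $\varepsilon^{-2}$ is optimal for functions with Lipschitz gradient [Carmon et al., 2020]. Without constraints, higher-order smoothness permits faster rates [Carmon et al., 2021, Zhou, 2026]. With constraints it does not: the closest work to ours [arXiv:2612.32206] proves an $\Omega(\varepsilon^{-2})$ bound for a quadratic on a known polytope. These results are free to design the objective or the feasible set. In SymNMF both are prescribed, apart from a nonnegative matrix.

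*Bounds for matrix-vector algorithms.* Simchowitz et al. [2018] and Braverman et al. [2020] treat randomized algorithms for eigenvectors and least squares. They rely on rotation-invariant ensembles, whereas neither $X\ge0$ nor $M\ge0$ is invariant under rotations.

**Contributions.** Our main result is a lower bound against all randomized algorithms. For each fixed $r\ge3$, solving (Stat) on nonnegative data of every order $n\le\varepsilon^{-2}$ requires

$$RQ=\Omega\left(\frac1{\varepsilon^2\log^2(1/\varepsilon)}\right),\qquad\text{hence}\qquad Q=\Omega\left(\frac1{\varepsilon\log(1/\varepsilon)}\right).$$

The whole tradeoff, from polylogarithmically many passes to $1/\varepsilon$ passes, is tight up to powers of $\log(n/\varepsilon)$. The matching algorithm solves nonconvex subproblems globally, so tightness concerns products and not running time. For signed data of large enough order, we prove $R=\Omega(\varepsilon^{-2})$.

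Like Nemirovski [1994] and Carmon et al. [2020], we use a chain of hidden vectors. Our links are planted submatrices, in the regime where message passing fails although recovery is statistically possible [Hajek et al., 2018]. The proof has two main steps. First, we show that links of size $d$ are uncovered at a rate of at most one per pass, even with a budget of order $d/\log d$ adaptive products. Second, we encode a quadratic program on a box into SymNMF, controlling every approximately stationary point in a sublevel set.

**Outline.** Section 2 proves the lower bound on the box, and Section 3 transfers it to SymNMF. Section 4 gives the matching algorithm. Section 5 discusses the scope of the results.

**Notations.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $\mathbf 1$ for the all-ones vector, and $P_S$ for the orthogonal projection on a subspace $S$. Inequalities, minima and absolute values are entrywise. When $N=dT$, we split $x\in\mathbb R^N$ into *layers* $x_1,\dots,x_T\in\mathbb R^d$ and set

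$$\|x\|_*=\max_{1\le i\le T}\|x_i\|/\sqrt d .$$

The induced matrix norm is also written $\|\cdot\|_*$. It bounds the spectral radius, so $\|A\|_2\le\|A\|_*$ for symmetric $A$. The standard concentration and net estimates that we use can be found in Vershynin [2018].

## 2. GENERIC LOWER BOUND ON THE BOX

Let $A$ be a symmetric matrix of order $N=dT$, and let $b\in\mathbb R^N$. A *KKT point* of $(A,b)$ is a point $x\in[0,1]^N$ with $\langle Ax-b,x'-x\rangle\ge0$ for all $x'\in[0,1]^N$.

**Definition 2.1.** *A vector $\bar x$ is a $\theta$-solution of $(A,b)$ if there are a vector $b'$ and a KKT point $x$ of $(A,b')$ such that $\|b'-b\|_*\le\theta$ and $\|x-\bar x\|_*\le\theta$.*

**The hard instance.** Set $\gamma=10^{-3}$. Fix $\rho\in(0,10^{-2}]$ such that $1/\rho$ is an integer and $5\sqrt{6\rho\log(e/\rho)}\le\gamma$, and put $\theta=\gamma\rho^2$.

Given $1\le R\le Q$, let $T=R+2$. Let $d$ be a multiple of $1/\rho$ between $C_1Q\log(2Q)$ and $2C_1Q\log(2Q)$, where $C_1$ is a large absolute constant. In particular $T\le d$ and $Q+1\le d$. Write $s=\rho d$.

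Draw $u_1,\dots,u_T\in\{0,1\}^d$ with Bernoulli$(\rho)$ entries and $W_2,\dots,W_T\in\mathbb R^{d\times d}$ with standard Gaussian entries, all independently. Define

$$F(x)=\sum_{i=1}^T\frac{(\mathbf 1^Tx_i)^2}{4s}-\sum_{i=2}^Tx_i^T\Big(\frac{u_iu_{i-1}^T}{s}+\frac{5W_i}{\sqrt d}\Big)x_{i-1}-u_1^Tx_1,$$

and define $(A,b)$ by $\rho F(x)=\frac12x^TAx-b^Tx$. Thus $b$ reveals only $u_1$.

In each link, the noise exceeds the signal in spectral norm. It is nevertheless negligible on vectors of small mass.

**Lemma 2.2.** *With probability at least $0.99$, the following hold.*

1. *$|\mathbf 1^Tu_i-s|\le\gamma s$ for all $i$.*
2. *For all $i$ and all $x,y\in[0,1]^d$,*
$$\frac5{\sqrt d}|y^TW_ix|\le\gamma s\,\max\Big(1,\frac{\mathbf 1^Tx}s\Big)\max\Big(1,\frac{\mathbf 1^Ty}s\Big).$$
3. *$\|A\|_*\le1$, $\|b\|_\infty\le1$, and all entries of $A$ have absolute value at most $\sqrt{(\log d)/d}$.*

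**Proof.** By Hoeffding's inequality, item 1 fails for a given $i$ with probability at most $2e^{-2\gamma^2\rho^2d}$.

By scaling and convexity, it suffices to prove item 2 for indicator vectors of sets of size at most $s$. There are at most $(e/\rho)^{2s}$ such pairs, and each $y^TW_ix$ is Gaussian with variance at most $s^2$. Hence all of them are bounded in absolute value by $s\sqrt{6s\log(e/\rho)}$, except with probability $2e^{-s}$. The choice of $\rho$ gives item 2.

Except with probability $e^{-d/2}+2d^{-5/2}$, we have $\|W_i\|_2\le3\sqrt d$ and all entries of $W_i$ are bounded by $3\sqrt{\log d}$. Together with item 1, this gives $\|A\|_*\le\frac12+34\rho\le1$. It also bounds the entries of $A$ by $1/d+15\rho\sqrt{(\log d)/d}$, which proves item 3.

A union bound over $T\le d$ layers concludes, for $C_1$ large. ■

**Lemma 2.3.** *On the event of Lemma 2.2, every $\theta$-solution $\bar x$ satisfies $\langle u_T,\bar x_T\rangle>3\rho\sqrt d\,\|\bar x_T\|$.*

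**Proof.** Let $x$ be as in Definition 2.1. For every $i$ and every $y\in[0,1]^d$,

$$\langle\nabla_iF(x),x_i-y\rangle\le\theta d/\rho=\gamma s.\tag{2}$$

Put $m_i=\mathbf 1^Tx_i/s$, $\nu_i=\mathbf 1^Tu_i/s$ and $\alpha_i=u_i^Tx_i/s$, with $\alpha_0=1$ and $\alpha_{T+1}=0$. Then $0\le\alpha_i\le\min(m_i,\nu_i)$ for $1\le i\le T$, and

$$\nabla_iF(x)=\frac{m_i}2\mathbf 1-(\alpha_{i-1}+\alpha_{i+1})u_i-\frac5{\sqrt d}\big(W_ix_{i-1}+W_{i+1}^Tx_{i+1}\big),$$

where undefined noise terms are omitted.

Suppose that $m=\max_im_i\ge1$. Taking $y=0$ in (2) at a maximizing layer gives $m^2/2\le2(1+\gamma)^2+2\gamma m^2+\gamma$. Hence $m_i\le3$ for all $i$.

Now take $y=u_i$. Each of the four noise terms is at most $9\gamma s$ in absolute value, so

$$\frac{m_i}2(m_i-\nu_i)+(\alpha_{i-1}+\alpha_{i+1})(\nu_i-\alpha_i)\le37\gamma.$$

The first term is at least $-\frac{\nu_i}2(\nu_i-\alpha_i)$. Therefore

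$$(\alpha_{i-1}-\nu_i/2)(\nu_i-\alpha_i)\le37\gamma.$$

If $\alpha_{i-1}\ge0.8$, this yields $\nu_i-\alpha_i\le0.13$, and so $\alpha_i\ge0.8$. By induction, $\alpha_T\ge0.8$.

Finally, $\|x_T\|^2\le3s$ and $\|\bar x_T-x_T\|\le\gamma\sqrt s$. Thus $\langle u_T,\bar x_T\rangle\ge0.7s$ and $\|\bar x_T\|\le2\sqrt s$, while $3\rho\sqrt d\le0.3\sqrt s$. ■

We now show that no algorithm achieves this correlation. Step 1 below is the Gaussian conditioning argument used by Simchowitz et al. [2018]. Step 3 borrows the idea of a union bound over short transcripts from adaptive data analysis [Dwork et al., 2015].

**Lemma 2.4.** *Consider a randomized algorithm that is given $b$ and computes at most $Q$ products with $A$ in at most $R$ passes. With probability at least $0.99$, its output satisfies $\langle u_T,\bar x_T\rangle\le3\rho\sqrt d\,\|\bar x_T\|$.*

**Proof.** Treat the output as one more query, issued in pass $R+1$ and left unanswered. Let $v_{i,\ell}$ be layer $i$ of the $\ell$-th query. Put

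$$\mu=\frac1{5\rho\sqrt d},\qquad A_i=\mu u_iu_{i-1}^T+W_i.$$

We strengthen the oracle by returning all the vectors $A_iv_{i-1,\ell}$ and $A_i^Tv_{i,\ell}$. Applying Gram-Schmidt in each layer, we may then assume that $v_{i,1},v_{i,2},\dots$ are orthonormal for every $i$. Let $S_{i,t}$ be the span of those issued in passes $1,\dots,t$. It suffices to prove $\|P_{S_{T,R+1}}u_T\|\le3\rho\sqrt d$.

*Step 1: independent noise.* Answer the products one at a time. Suppose that $A_i$ has so far been queried on a subspace $S$ from the right and on a subspace $S'$ from the left. Given $u_1,\dots,u_T$ and the past, the matrix $P_{S'^\perp}W_iP_{S^\perp}$ is standard Gaussian on these complements, independently for different $i$. This follows by induction, since orthogonal components of a standard Gaussian are independent.

For a unit vector $v\perp S$, the vector $P_{S'}A_iv$ is already known. The remaining part $P_{S'^\perp}A_iv$ has the conditional law of $P_{S'^\perp}(\mu\langle u_{i-1},v\rangle u_i+g)$, where $g$ is a fresh standard Gaussian vector. The same holds for left products. The answers can therefore be simulated, with no other access to the hidden vectors, from the observations

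$$\mu\langle u_j,v_{j,\ell}\rangle u_i+g,\qquad|i-j|=1,\tag{3}$$

each with fresh noise.

*Step 2: a common stock of samples.* Let $a_{j,\ell}$ be the integer obtained by rounding $d^3\langle u_j,v_{j,\ell}\rangle$ toward zero. It takes at most $d^4$ values. Put $\tau=\mu d^{-3}$, and replace (3) by $\tau a_{j,\ell}u_i+g$. Each of at most $2d^2$ means moves by at most $\tau\sqrt d$. The joint law of the hidden vectors and the run thus changes by at most $1/(\rho d)$ in total variation.

We realize the modified run as follows. Each layer $i$ has a *stock* of samples $\tau u_i+g_{i,1},\ \tau u_i+g_{i,2},\dots$, with independent standard Gaussian noises. To produce $\tau au_i+g$ with $a\ne0$, sum the next $a^2$ unused samples and divide by $a$. For $a=0$, use a spare Gaussian vector. The integer $a$ is determined by the hidden vectors and the past, so this has the required conditional law.

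*Step 3: the start of a stock reveals little.* Let $n_0=\tau^{-2}=25\rho^2d^7$, and fix $i\ge2$. Let $\mathcal F_i$ be generated by the coins of the algorithm, the spare vectors, the hidden vectors and stocks of all other layers, and the first $n_0$ samples of stock $i$.

Given $\mathcal F_i$, the entries of $u_i$ are independent Bernoulli variables. Their means $\pi_1,\dots,\pi_d$ are independent and identically distributed. We have $\pi_j\le\rho\xi_j/(1-\rho)$, where the likelihood ratio $\xi_j$ satisfies $\mathbb E[\xi_j\mid u_{ij}=1]=e^{n_0\tau^2}=e$. Hence

$$\mathbb E\,\pi_j^2=\mathbb E\,[u_{ij}\pi_j]\le\frac{e\rho^2}{1-\rho}\le3\rho^2.$$

By Hoeffding's inequality, $\|\pi\|\le2\rho\sqrt d$ except with probability $e^{-2\rho^4d}$.

For each candidate value $\mathbf a$ of the sequence $(a_{i,\ell})_{\ell\le Q}$, replay the run with $\mathbf a$ in place of the true integers of layer $i$. Stop the replay if it requests more than $n_0$ samples from stock $i$. Let $S(\mathbf a)$ be the span of the layer-$i$ queries it has issued. The vector $u_i$ enters the run only through these integers and through stock $i$. So $S(\mathbf a)$ is $\mathcal F_i$-measurable, and its dimension is at most $Q+1$.

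Take a $\frac12$-net of size at most $5^{Q+1}$ in the unit sphere of each $S(\mathbf a)$. Hoeffding's inequality, applied conditionally on $\mathcal F_i$, gives $\|P_{S(\mathbf a)}(u_i-\pi)\|\le\rho\sqrt d$ for all $\mathbf a$, except with probability

$$(5d^4)^{Q+1}e^{-\rho^2d/2}\le e^{-\rho^2d/4}.$$

Consequently, outside an event of probability $d(e^{-2\rho^4d}+e^{-\rho^2d/4})$,

$$\|P_{S(\mathbf a)}u_i\|\le3\rho\sqrt d\qquad\text{for all }i\ge2\text{ and all }\mathbf a.\tag{4}$$

*Step 4: induction on passes.* Assume (4). We claim that $\|P_{S_{i,t}}u_i\|\le3\rho\sqrt d$ whenever $i\ge t+1$. This is trivial for $t=0$.

Let $t\ge1$ and $i\ge t+1$. The induction hypothesis applies to the neighbors of layer $i$ at time $t-1$. By orthonormality, the number of samples taken from stock $i$ during the first $t-1$ passes is at most

$$d^6\sum_{j:\,|j-i|=1}\|P_{S_{j,t-1}}u_j\|^2\le18\rho^2d^7\le n_0.$$

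The replay with the true sequence $\mathbf a$ therefore agrees with the run until the queries of pass $t$ have been issued. Thus $S_{i,t}\subseteq S(\mathbf a)$, and (4) proves the claim.

We conclude by taking $i=T$ and $t=R+1$. For $C_1$ large, the failure probabilities of Steps 2 and 3 add up to at most $0.01$. ■

**Theorem 2.5.** *For the instance above, an algorithm that is given $b$ and computes at most $Q$ products with $A$ in at most $R$ passes returns a $\theta$-solution with probability at most $0.02$.*

**Proof.** Combine Lemmas 2.2, 2.3 and 2.4. ■

## 3. LOWER BOUND FOR SYMNMF

Fix $r\ge3$. Constants in this section may depend on $r$, but not on $d$ or $T$.

### 3.1. A block for one variable

Let $\Omega$ be the set of the $\omega=r(r-1)$ ordered pairs $(k,l)$ of distinct column indices. Two distinct pairs are adjacent if they share their first index or their second index. This graph is connected because $r\ge3$. Let $\Gamma$ be $(r-2)I$ minus its adjacency matrix. Let $\Pi$ be the permutation matrix that exchanges $(k,l)$ and $(l,k)$.

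In a matrix $V\in\mathbb R^{\Omega\times r}$, we call entries $k$ and $l$ of row $(k,l)$ *inner*, and all other entries *outer*. Let $V(p,q)$ be the matrix whose row $(k,l)$ is $pe_k^T+qe_l^T$. The block $V(x,1-x)$ will represent a number $x\in[0,1]$. Direct computation gives $\Pi V(p,q)=V(q,p)$, and

$$\Gamma V(p,q)\text{ has inner entries }0\text{ and outer entries }-(p+q).\tag{5}$$

Let $\mathcal C$ be the closed cone of matrices that are orthogonal to every $V(p,q)$ and have nonnegative outer entries.

**Lemma 3.1.** *There are $\eta\in(0,\frac14]$ and $c_0\in(0,1]$ such that $\eta\|\Gamma\|_2\le\frac14$ and*

$$\|V\mathbf 1\|^2+\eta\langle V,\Gamma V\rangle\ge c_0\|V\|^2\qquad\text{for all }V\in\mathcal C.$$

**Proof.** Let $V\in\mathcal C$ be nonzero with $V\mathbf 1=0$. Its inner entries sum to zero, so its outer entries vanish. Row $(k,l)$ is then $v_{kl}(e_k-e_l)^T$, with $\sum v_{kl}=0$. The quantity $\langle V,\Gamma V\rangle$ is the sum of the squared differences of $v$ along the edges of the graph. It is positive by connectedness.

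Hence $\|V\mathbf 1\|$ is bounded away from zero on the compact set of unit-norm $V\in\mathcal C$ with $\langle V,\Gamma V\rangle\le0$. For small $\eta$, the form is therefore positive on the whole unit sphere of $\mathcal C$, where it attains its minimum. ■

### 3.2. Encoding the box problem

We use one block for each coordinate $j=1,\dots,N$ of the box, with weight $w_j=N^{-1/2}$. We add a block $j=0$ with weight $w_0=2$. This extra block will cancel the curvature that the quartic term of $f$ would otherwise add to $A$.

Let $D$ be a symmetric matrix of order $N$, let $\delta>0$, and put $\beta=b-A\mathbf 1/2$. Extend $A$, $D$ and $\beta$ by zero to the index $j=0$. Define

$$K=\eta\,I\otimes\Gamma+\frac\delta2\big[(A-D)\otimes I-(A+D)\otimes\Pi\big],$$

and let $B$ be the vertical stack of the blocks $w_jV(1+\delta\beta_j,1-\delta\beta_j)$. For a large constant $L$, set

$$\widetilde M=\begin{pmatrix}LI_r&B^T/\sqrt L\\ B/\sqrt L&(L-1)I-K\end{pmatrix},\qquad M=\frac{\widetilde M}{2L}.\tag{6}$$

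The order of $M$ is $n=r+\omega(N+1)$.

**Proposition 3.2.** *There are constants $L,c>0$ with the following property. For every $N=dT$, there are a point $X^0\ge0$ with $\|X^0\|^2\le r$ and a map $X\mapsto\bar x(X)$, both independent of $(A,b,D,\delta)$, such that the statements below hold whenever*

$$\|A\|_*\le1,\qquad\|b\|_\infty\le1,\qquad\delta\le c,\qquad\delta\|D\|_*\le c.$$

1. *$\|M\|_2\le1$. If moreover $|A|\le D$ and $\delta\|D\mathbf 1\|_\infty\le1$, then $M\ge0$.*
2. *If $X$ is $\varepsilon$-stationary with $\varepsilon\le c\delta/\sqrt T$, and $f(X)\le f(X^0)+c$, then $\bar x(X)$ is a $\theta$-solution of $(A,b)$.*

**Proof.** We write $O(1)$ for bounds that depend only on $r$, and $O_L(1)$ for bounds that may also depend on $L$. We write $o(1)$ for quantities that can be made arbitrarily small, uniformly in all the data, by taking first $L$ large and then $c$ small.

We have $\|\beta\|_*\le3/2$, $\|B\|=O(1)$ and $\|K-\eta I\otimes\Gamma\|_2\le2c$. Thus $\|K\|_2\le\frac12$ and $\|\widetilde M\|_2\le2L$. Under the extra assumptions of item 1, we have $D\pm A\ge0$ and $\delta|\beta_j|\le1$, so that $\widetilde M\ge0$. This proves item 1.

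For item 2, we replace $M$ by $\widetilde M$ and multiply $X$ by $\sqrt{2L}$. After rescaling $\varepsilon$ accordingly, we have $f(X)\le f(X^0)+o(1)$, and every quantity $O_L(\varepsilon\sqrt T)$ is $o(\delta)$. Write

$$X=\begin{pmatrix}\sqrt L\,Z\\ Y\end{pmatrix},\qquad G=X^TX,\qquad J=\mathbf 1\mathbf 1^T,\qquad E=G-(L-1)I-J,$$

where $Z$ is $r\times r$ and $Y$ has blocks $Y_0,\dots,Y_N$. Expanding the square shows that $f$ equals, up to an additive constant,

$$\Phi(X)=\tfrac12\|E\|^2+L\langle Z^TZ,J-I\rangle+\|Y\mathbf 1\|^2+\langle Y,KY\rangle-2\langle Y,BZ\rangle+5\omega.\tag{7}$$

Let $\mathcal L$ be the linear space of matrices with $Z=aI$ and $Y_j=w_jV(p_j,q_j)$ for all $j$. Let $\bar X$ be the orthogonal projection of $X$ on $\mathcal L$. Its parameters $a,p_j,q_j$ are nonnegative, being rescaled averages of entries of $X$. Put $\sigma=p+q$. Bars denote quantities evaluated at $\bar X$. Each block of $Y-\bar Y$ belongs to $\mathcal C$.

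*Step 1: the sublevel set.* Consider the quadratic

$$\Phi_0(Y)=\sum_{j=0}^N\Big(\|Y_j\mathbf 1\|^2+\eta\langle Y_j,\Gamma Y_j\rangle-2w_j\langle Y_j,V(1,1)\rangle\Big)+5\omega.$$

By (5), block $j$ of $\frac12\nabla\Phi_0(\bar Y)$ has inner entries $w_j(\sigma_j-1)$ and outer entries $w_j(1-\eta)\sigma_j\ge0$. Hence $\langle\nabla\Phi_0(\bar Y),Y-\bar Y\rangle\ge0$. Since $\sum_jw_j^2=5$, Lemma 3.1 gives

$$\Phi_0(Y)\ge\omega\sum_jw_j^2(\sigma_j-1)^2+c_0\|Y-\bar Y\|^2,\tag{8}$$

with equality when $Y=\bar Y$.

We choose $X^0\in\mathcal L$ with

$$(p_j,q_j)=(0,1)\ \text{ for }j\ge1,\qquad p_0+q_0=1,\qquad p_0q_0=\tfrac18,\qquad a=\sqrt{1-4(r-1)/L}.$$

At this point $E=0$ and $\Phi_0=0$, so $\Phi(X^0)=o(1)$. Its squared norm is $rL$, which is $r/2$ in the original scale.

Now $\Phi(X)\le o(1)$. Since $Y\ge0$, we have $\|Y\mathbf 1\|\ge\|Y\|$, and (7) gives

$$\tfrac12\|E\|^2+\tfrac14\|Y\|^2\le1+4\|B\|^2\|Z\|^2.$$

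Also $\|Z\|^2\le\operatorname{Tr}G/L\le r+\sqrt r\|E\|$. Hence $E$ and $Y$ are $O(1)$, and $Z^TZ=I+O(1/L)$.

Nonnegative orthogonal matrices are permutation matrices. By compactness, $Z$ is within $o(1)$ of one of them. We permute the columns of $X$ to make $Z$ closest to $I$, which preserves $f$ and stationarity. From now on $\bar X$ refers to the permuted matrix, and we define

$$\bar x(X)=(p_1,\dots,p_N).$$

Since $Z=I+o(1)$, formula (7) becomes

$$\Phi(X)=\tfrac12\|E\|^2+L\langle Z^TZ,J-I\rangle+\Phi_0(Y)+o(1).$$

The three terms are nonnegative, so each is $o(1)$. Using (8) and $(Z^TZ)_{kl}\ge Z_{kk}Z_{kl}$, we find that

$$\|E\|,\qquad\|Y-\bar Y\|,\qquad\sum_jw_j^2(\sigma_j-1)^2,\qquad LZ_{kl}\ \ (k\ne l)\qquad\text{are all }o(1).\tag{9}$$

It follows that $(\bar Y^T\bar Y)_{kl}=1+o(1)$ for $k\ne l$, and that $LZ_{kk}^2+(\bar Y^T\bar Y)_{kk}=L+o(1)$. The diagonal of $\bar Y^T\bar Y$ is constant, and $a$ lies between the smallest and the largest $Z_{kk}$. Therefore

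$$\bar E=\kappa I+\kappa'J\qquad\text{with }\kappa,\kappa'=o(1).\tag{10}$$

*Step 2: stationarity forces symmetry.* Let $H(X)=\frac12\nabla f(X)=XG-\widetilde MX$. Its upper part is $\sqrt L\,Z(E+J-I)-B^TY/\sqrt L$. At $\bar X$, this part has constant diagonal and positive off-diagonal entries.

Its lower part is $Y(E+J)+KY-BZ$. At $\bar X$, block $j$ has outer entries $w_j(1+\kappa'-\eta)\sigma_j\ge0$. Its inner entries are those of $w_jV(g^p_j,g^q_j)$, where

$$\begin{aligned}g^p&=\kappa p+(1+\kappa')\sigma+\tfrac\delta2\big(A(p-q)-D\sigma\big)-a(\mathbf 1+\delta\beta),\\ g^q&=\kappa q+(1+\kappa')\sigma-\tfrac\delta2\big(A(p-q)+D\sigma\big)-a(\mathbf 1-\delta\beta).\end{aligned}\tag{11}$$

Thus $H(\bar X)$ is the sum of an element of $\mathcal L$ and a nonnegative matrix supported where all elements of $\mathcal L$ vanish. With $U=X-\bar X$, this gives $\langle H(\bar X),U\rangle\ge0$.

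Let $U_0$ and $U_1$ be the upper and lower parts of $U$. Expanding, and then using (9), (10) and Lemma 3.1, we get

$$\begin{aligned}\langle H(X)-H(\bar X),U\rangle&=\big\langle U,\tfrac12U(G+\bar G)-\widetilde MU\big\rangle+\tfrac12\|G-\bar G\|^2\\ &\ge c_0\|U_1\|^2-\|U_0\|^2-o(1)\|U\|^2+\tfrac12\|G-\bar G\|^2.\end{aligned}\tag{12}$$

The matrix $\Delta=Z-aI$ is $o(1)$ and has nonnegative off-diagonal entries, so $\|\Delta+\Delta^T\|\ge\sqrt2\|\Delta\|$. Hence

$$\|Z^TZ-a^2I\|=\|a(\Delta+\Delta^T)+\Delta^T\Delta\|\ge\|\Delta\|.$$

Since $G-\bar G=L(Z^TZ-a^2I)+Y^TY-\bar Y^T\bar Y$, we deduce that

$$\sqrt L\,\|U_0\|=L\|\Delta\|\le\|G-\bar G\|+O(\|U_1\|).$$

For $L$ large, the right side of (12) is therefore at least $\frac{c_0}2\|U\|^2$. On the other hand, (1) with $X'=\bar X$ gives $\langle H(X),U\rangle\le\frac\varepsilon2\|U\|$. We conclude that $\|U\|\le\varepsilon/c_0$.

Taking $X'=X-\min(X,H(X))$ in (1) shows that $\|\min(X,H(X))\|\le\varepsilon$. The map $H$ is $O_L(1)$-Lipschitz on a ball containing $X$ and $\bar X$, so

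$$\|\min(\bar X,H(\bar X))\|=O_L(\varepsilon).\tag{13}$$

*Step 3: the extra block controls $\kappa$.* The off-diagonal entries of $\bar Y^T\bar Y$ equal $2\sum_jw_j^2p_jq_j=1+o(1)$. By (9), the terms with $j\ge1$ contribute between $0$ and $\frac12+o(1)$. Thus

$$\tfrac1{16}-o(1)\le p_0q_0\le\tfrac18+o(1),\qquad p_0+q_0=1+o(1).$$

In particular $\min(p_0,q_0)\ge\frac1{20}$ and $|p_0-q_0|\ge\frac12$. By (13), both $g_0^p$ and $g_0^q$ are $O_L(\varepsilon)$. Their difference is $\kappa(p_0-q_0)$, so $\kappa=o(\delta)$.

*Step 4: recovering a KKT point.* Restrict all vectors to $j\ge1$. Let $z^p=\min(p,g^p)$ and $z^q=\min(q,g^q)$. By (13), their $*$-norms are $O_L(\varepsilon\sqrt T)=o(\delta)$. The vectors

$$\hat p=p-z^p,\qquad\hat g^p=g^p-z^p,\qquad\hat q=q-z^q,\qquad\hat g^q=g^q-z^q$$

are nonnegative and satisfy $\hat p_j\hat g^p_j=\hat q_j\hat g^q_j=0$.

By (11), we can write $g^p=\sigma-\mathbf 1+y^p$ and $g^q=\sigma-\mathbf 1+y^q$, where $y^p$ and $y^q$ have $*$-norm $o(1)(1+\|\sigma\|_*)$. We claim that

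$$|\sigma-\mathbf 1|\le|y^p|+|y^q|+|z^p|+|z^q|.$$

The lower bound on $\sigma_j-1$ follows from $\hat g^p_j\ge0$. For the upper bound, either one of $\hat g_j^p,\hat g_j^q$ vanishes, or $\sigma_j=z_j^p+z_j^q$. This proves the claim, which implies $\|\sigma-\mathbf 1\|_*=o(1)$.

Let $g=\hat g^p-\hat g^q$. Set $x_j=\hat p_j/(\hat p_j+\hat q_j)$ when the denominator is positive. Otherwise set $x_j=1$ if $g_j<0$, and $x_j=0$ if $g_j\ge0$. By complementarity, $g_j>0$ implies $x_j=0$, and $g_j<0$ implies $x_j=1$. So $x$ is a KKT point of $(A,b')$ for $b'=Ax-g/(2\delta)$.

Since $\|\hat p+\hat q-\mathbf 1\|_*=o(1)$, both $p-x$ and $q-(\mathbf 1-x)$ are $o(1)$ in $*$-norm. By (11) and Step 3, we have in the same norm

$$g=\kappa(p-q)+\delta A(p-q)-2a\delta\beta-z^p+z^q=2\delta(Ax-b)+o(\delta).$$

Hence $\|b'-b\|_*$ and $\|\bar x(X)-x\|_*$ are $o(1)$. We fix $L$ and $c$ so that both are at most $\theta$. ■

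### 3.3. The lower bound

**Theorem 3.3.** *For every $r\ge3$ there are $c_r,C_r>0$ with the following property. Let $0<\varepsilon\le\frac12$ and $1\le R\le Q$. In each case below, there are an order $n$ and a point $X^0\ge0$ with $\|X^0\|^2\le r$ for which the following holds. For every randomized algorithm using at most $R$ passes and $Q$ products, there is a symmetric $M$ with $\|M\|_2\le1$ on which the algorithm returns an $\varepsilon$-stationary $X$ with $f(X)\le f(X^0)+c_r$ with probability at most $1/10$.*

1. ***Nonnegative data.*** *If $RQ\le c_r\,\varepsilon^{-2}/\log^2(1/\varepsilon)$, this holds with $M\ge0$ and $n\le\varepsilon^{-2}$.*
2. ***Signed data.*** *If $R\le c_r\,\varepsilon^{-2}$, this holds with $n\le C_rRQ\log(2Q)$, where $M$ may have negative entries.*

**Proof.** Draw $(A,b)$ as in Section 2, for $R$ passes and $\omega Q+1$ products. Then $T\le3R$, $d=O(Q\log(2Q))$ and $n=O(RQ\log(2Q))$. Let $c$ be the constant of Proposition 3.2, and take $c_r\le c$.

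In case 1, let $D$ have entries $\sqrt{(\log d)/d}$ on the three central block diagonals and zeros elsewhere. Both $\|D\|_*$ and $\|D\mathbf 1\|_\infty$ are at most $3\sqrt{d\log d}$. We take $\delta=c/(3\sqrt{d\log d})$. For small $c_r$ we have $\log(2Q)\le3\log(1/\varepsilon)$, so

$$\varepsilon^2Td\log d=O\big(\varepsilon^2RQ\log^2(2Q)\big)=O(c_r).$$

Decreasing $c_r$ if necessary, we obtain $\varepsilon\le c\delta/\sqrt T$ and $n\le\varepsilon^{-2}$.

In case 2, we take $D=0$ and $\delta=c$. Again $\varepsilon\le c\delta/\sqrt T$ for small $c_r$.

In both cases, Proposition 3.2 applies on the event of Lemma 2.2. In case 1 it also gives $M\ge0$, since $A$ is block tridiagonal and $|A|\le D$.

The matrix $D$ is deterministic. By (6), a product with $M$ can be computed from $b$, $A\mathbf 1$ and $\omega$ nonadaptive products with $A$. We request $A\mathbf 1$ in the first pass. The SymNMF algorithm can thus be simulated within the budget of Theorem 2.5, and we return $\bar x(X)$.

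On the event of Lemma 2.2, every success of the algorithm yields a $\theta$-solution. Its success probability conditional on that event is therefore at most $0.02/0.99<1/10$. The same bound holds for some instance in the event. ■

**Remark.** Case 2 matches NoLips up to a constant depending on $r$. The spectral-norm version of [Dragomir et al., 2019, Prop. 3.1] does not use $M\ge0$. With the kernel $\frac14\|X\|^4+\frac16\|X\|^2$ and step size $1/7$, the proof of their Lemma A.1 gives

$$f(X^k)-f(X^{k+1})\ge\|X^{k+1}-X^k\|^2.$$

The iterates and the gap $f(X^0)-\min f$ are bounded in terms of $r$. The optimality condition of the step makes $X^{k+1}$ an $O(\|X^{k+1}-X^k\|)$-stationary point. Hence $O(\varepsilon^{-2})$ iterations solve (Stat).

## 4. A MATCHING FAST VARIANT

We now show that case 1 of Theorem 3.3 is tight up to logarithms. The first ingredient is that a nonnegative matrix can be roughly learned from few products. This is in the spirit of the matrix recovery results of Jambulapati et al. [2023], and uses Gaussian sketches of matrix gradients as in Arora & Kale [2007].

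**Lemma 4.1.** *Let $M\ge0$ be symmetric with $\|M\|_2\le1$, and let $0<\delta<1$. Using $O(\log^3(2n/\delta))$ passes and $O(\delta^{-2}\log^3(2n/\delta))$ products, one can compute a symmetric $\widehat M\ge0$ with $\|\widehat M\|_2\le1$ such that $\|\widehat M-M\|_2\le\delta$ with probability at least $0.99$.*

**Proof.** See Appendix A. ■

We then use the approximate objective as a kernel, as in statistical preconditioning [Hendrikx et al., 2020]. Put

$$h(X)=\tfrac12\|\widehat M-XX^T\|^2+2\delta\|X\|^2,\qquad D_h(X,Y)=h(X)-h(Y)-\langle\nabla h(Y),X-Y\rangle.$$

This kernel need not be convex, but working with it requires no product with $M$.

**Algorithm 1** NoLips with a learned kernel

> **Input:** A point $X^0\ge0$, an accuracy $\varepsilon$, an integer $t\ge1$.
>
> 1. Set $\delta=\min(1,\varepsilon\sqrt{t/(72r)})$. Compute $\widehat M$ by Lemma 4.1, or set $\widehat M=0$ if $\delta=1$.
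> 2. Let $\widehat X$ minimize $\|\widehat M-XX^T\|$ over $X\ge0$.
> 3. Let $X^1$ be whichever of $X^0,\widehat X$ has the smaller value of $f$.
> 4. For $k=1,\dots,t$, choose $X^{k+1}\in\operatorname{argmin}_{X\ge0}\{\langle\nabla f(X^k),X-X^k\rangle+D_h(X,X^k)\}$.
>
> **Output:** The iterate $X^{k+1}$, $1\le k\le t$, for which $\|X^{k+1}-X^k\|$ is smallest.

**Theorem 4.2.** *Let $M\ge0$ be symmetric with $\|M\|_2\le1$. Let $1\le r\le n$, $0<\varepsilon\le\frac12$ and $\Lambda=\log(n/\varepsilon)$. With probability at least $0.99$, Algorithm 1 solves* (Stat)*, using*

$$R=t+O(\Lambda^3)\quad\text{passes and}\quad Q=O\Big(rt+\frac{r\Lambda^3}{t\varepsilon^2}\Big)\quad\text{products}.$$

*The implied constants are absolute. In particular, $t=\lceil\Lambda^{3/2}/\varepsilon\rceil$ gives $Q=O(r\Lambda^{3/2}/\varepsilon)$.*

**Proof.** Lines 3 and 4 use $t+1$ passes and $r(t+2)$ products, so the counts follow from Lemma 4.1. Assume that $\|\widehat M-M\|_2\le\delta$.

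Let $X^*$ minimize (SymNMF). Optimality along the ray through $X^*$ gives

$$\|X^*\|^4/r\le\|X^{*T}X^*\|^2=\langle X^*,MX^*\rangle\le\|X^*\|^2.$$

So $\|X^*\|^2\le r$, and likewise $\|\widehat X\|^2\le r$. The objectives for $M$ and $\widehat M$ differ by $\langle X,(M-\widehat M)X\rangle$ and a constant. Hence $f(X^1)-f(X^*)\le2\delta r$.

With $U=X-X^k$, the objective in line 4 equals

$$f(X)-f(X^k)+\langle U,(M-\widehat M+2\delta I)U\rangle,$$

and the eigenvalues of $M-\widehat M+2\delta I$ lie in $[\delta,3\delta]$. Comparing with $X=X^k$ gives

$$f(X^{k+1})+\delta\|X^{k+1}-X^k\|^2\le f(X^k).$$

First-order optimality shows that $X^{k+1}$ is $6\delta\|X^{k+1}-X^k\|$-stationary. Summing the decreases, the shortest step has squared length at most $2r/t$. The output is thus $6\delta\sqrt{2r/t}$-stationary, and this number is at most $\varepsilon$. Its objective value is at most $f(X^1)\le f(X^0)$. ■

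## 5. DISCUSSION

The two cases of Theorem 3.3 differ only in the cost of making the data nonnegative. Hiding a link from $Q$ products uses a noise block of size $d\approx Q$. Shifting this block into the nonnegative cone multiplies its norm by about $\sqrt d$, so the useful signal has strength about $Q^{-1/2}$. Spreading the variable over $R$ layers gives $\varepsilon\approx(RQ)^{-1/2}$. Theorem 4.2 shows that no construction avoids this loss.

The point $X^0$ only sets a target level. An algorithm may ignore it and use random initializations. Since $\min f\le f(X^0)$, Theorem 3.3 also applies to finding an $\varepsilon$-stationary point whose value is within the constant $c_r$ of the optimum. It does not apply to methods that read entries of $M$ free of charge.

Several questions remain open. Our encoding needs $r\ge3$, and we have not determined the dependence on $r$, the logarithmic factors, or the complexity when $n$ is much smaller than $\varepsilon^{-2}$. Line 2 of Algorithm 1 is NP-hard in general, already in rank two [Vandaele, 2026]. We do not know whether a polynomial-time method attains the same number of products.

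## 6. CONCLUSION

For fixed rank at least three and high-dimensional nonnegative data, we determined up to logarithmic factors the randomized matrix-vector complexity of descending to an $\varepsilon$-stationary point of SymNMF. The number of passes times the number of products must be of order $\varepsilon^{-2}$, and order $1/\varepsilon$ products suffice when other computation is free.

For signed data, no combination of inertia, restarts, kernels and randomization improves the worst-case order of NoLips. A dimension-free accelerated guarantee for (Stat) must therefore use more about $M$ than its spectral norm, which is all that relative smoothness requires.

## APPENDIX A. LEARNING A NONNEGATIVE MATRIX

We prove Lemma 4.1 by running the Frank-Wolfe method with sketched gradients.

**Setup.** Let $\mathcal K$ be the set of symmetric nonnegative matrices of spectral norm at most one. Let $p=2m$ be the smallest even integer with $p\ge\max(2,\log_2n)$. The Schatten $p$-norm, written $\|\cdot\|_{(p)}$, satisfies $\|E\|_2\le\|E\|_{(p)}\le2\|E\|_2$.

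Ball et al. [1994] proved that, for $p\ge2$,

$$\tfrac12\big(\|E+U\|_{(p)}^2+\|E-U\|_{(p)}^2\big)\le\|E\|_{(p)}^2+(p-1)\|U\|_{(p)}^2.$$

With $\varphi=\frac12\|\cdot\|_{(p)}^2$, the function $\lambda\mapsto\varphi(E+\lambda U)-(p-1)\lambda^2\varphi(U)$ is therefore concave. This gives

$$\varphi(E+U)\le\varphi(E)+\langle\nabla\varphi(E),U\rangle+(p-1)\varphi(U).\tag{14}$$

For symmetric $E\ne0$ we have $\nabla\varphi(E)=E^{p-1}/\|E\|_{(p)}^{p-2}$, and $\nabla\varphi(0)=0$.

**Lemma A.1.** *Let $E$ be symmetric and $0<\chi\le1$. For independent standard Gaussian vectors $g_1,\dots,g_s$, put*

$$\Xi=\frac1s\sum_{\ell=1}^s(E^mg_\ell)(E^{m-1}g_\ell)^T.$$

*With probability at least $1-2n^2e^{-c's\chi^2}$, where $c'>0$ is absolute,*

$$|\langle\Xi-E^{p-1},S\rangle|\le2\chi\|E\|_{(p)}^{p-1}\qquad\text{for all }S\in\mathcal K.$$

**Proof.** Let $x_i=\|E^me_i\|$ and $y_j=\|E^{m-1}e_j\|$. Each entry of $\Xi$ is an average of products of two Gaussian variables, and $\mathbb E\,\Xi=E^{p-1}$. By Bernstein's inequality, with the stated probability,

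$$|\Xi-E^{p-1}|_{ij}\le\chi x_iy_j\qquad\text{for all }i,j.$$

Since $S\ge0$ and $\|S\|_2\le1$, the error is at most $\chi\,x^TSy\le\chi\|x\|\|y\|$. Finally $\|x\|^2=\|E\|_{(p)}^p$, and Hölder's inequality gives $\|y\|^2=\operatorname{Tr}E^{p-2}\le4\|E\|_{(p)}^{p-2}$. ■

**Proof of Lemma 4.1.** Suppose that we know $M_0\in\mathcal K$ with $\|M_0-M\|_2\le\Delta$. Initially $M_0=0$ and $\Delta=1$. We describe a phase that halves $\Delta$.

The convex set $\mathcal K_\Delta=\{S\in\mathcal K:\|S-M_0\|_2\le\Delta\}$ contains $M$ and has diameter at most $4\Delta$ in $\|\cdot\|_{(p)}$. Set

$$\chi=\frac\Delta{256},\qquad\lambda=\frac1{128p},\qquad s=\lceil C\Delta^{-2}\log(2n/\delta)\rceil,$$

where $C$ is a large absolute constant. Given $M_k\in\mathcal K_\Delta$, form $\Xi$ for $E_k=M_k-M$ with fresh Gaussian vectors. This takes $m$ passes of $s$ products each. Choose $S_k$ minimizing $\langle\Xi,\cdot\rangle$ on $\mathcal K_\Delta$, and set $M_{k+1}=M_k+\lambda(S_k-M_k)$.

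On the event of Lemma A.1, comparing $S_k$ with $M$ gives

$$\langle\nabla\varphi(E_k),S_k-M_k\rangle\le-2\varphi(E_k)+4\chi\|E_k\|_{(p)}\le-2\varphi(E_k)+16\chi\Delta.$$

By (14),

$$\varphi(E_{k+1})\le(1-2\lambda)\varphi(E_k)+16\lambda\chi\Delta+8p\lambda^2\Delta^2=(1-2\lambda)\varphi(E_k)+2\lambda\frac{\Delta^2}{16}.$$

Since $\varphi(E_0)\le2\Delta^2$, after $k=256p$ steps we have $\varphi(E_k)\le(2e^{-4}+\frac1{16})\Delta^2\le\Delta^2/8$. Hence $\|M_k-M\|_2\le\Delta/2$.

We run $\lceil\log_2(1/\delta)\rceil$ phases. For $C$ large, a union bound shows that all sketches are accurate with probability at least $0.99$. Each phase uses $O(p^2)$ passes and $O(p^2\Delta^{-2}\log(2n/\delta))$ products. Summing over $\Delta=1,\frac12,\frac14,\dots$ with $\Delta>\delta$ gives the stated bounds. ■
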